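# THE DIMENSION-FREE PREDICTIVE COST OF ROBUST FITTING IN GAUSSIAN PROCESS REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Studentization improves Gaussian process (GP) prediction by an exactly known amount, and density power divergence (DPD) fitting with parameter $\beta$ spends part of this gain. The existing expansion of the cost follows a path of local minimizers. It requires $\beta\lesssim1/d_0$, where $d_0$ exceeds both the sample size $n$ and the signal-to-noise ratio, and its remainder constant grows like $(n+p)d_0^2$ for $p$ test targets. We prove the expansion for the global minimizer, with a remainder constant of optimal order that is $O(\min\{n,p\})$. The range of validity has order at least $1/\log d_0$, which is optimal in terms of $d_0$, and it does not shrink with $n$ for designs with small leverage. We also determine the leading quadratic cost in closed form. This gives an asymptotically necessary and sufficient condition for retaining a prescribed fraction of the gain.

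## 1 INTRODUCTION

Protection against outliers is paid for on data that contain none. In GP regression with an unknown variance scale, this price can be compared with the gain $\Delta_{n,p}$ in expected log predictive density obtained by replacing the plug-in Gaussian predictor with a Student-t predictor.

Anonymous (2027, Theorem 1) makes this comparison for DPD fitting. Along a path of local minimizers, the net gain is shown to satisfy
$$|G_p(\beta)-\Delta_{n,p}+c_{1,p}\beta|\le\overline C_{n,p}\beta^2\quad\text{for }0\le\beta\le b_0=c/d_0. \tag{1}$$
Here $d_0=n+1+\kappa$, and $\kappa$ is the largest ratio of prior variance to noise variance. The constant $\overline C_{n,p}$ in that proof has order at least $(n+p)d_0^2$. For fixed $p$ we have $\Delta_{n,p}\asymp n^{-2}$, so (1) certifies a positive gain only for $\beta=O(n^{-5/2})$. Moreover, on the whole interval $[0,b_0]$ every observation keeps weight above $1/2$, however extreme it is.

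We determine the size of the cost on a range where observations can be rejected. The paper makes three contributions.

- **Theorem 1** extends (1) to the global minimizer and to a much longer interval, removes the factor $d_0^2$, and identifies the quadratic cost.
- **Corollary 1** shows that the new remainder has the correct order and locates the value of $\beta$ at which a prescribed fraction of the gain is lost.
- **Proposition 1** shows that the expansion can fail at $\beta\asymp1/\log d_0$.

## 2 RELATED WORK

**Efficiency of DPD fitting.** Basu et al. (1998) introduced DPD estimation and computed its asymptotic efficiency in parametric models. Knoblauch et al. (2022) use the loss in generalized variational inference. The closest work is Anonymous (2027), from which we take the objective, the predictor, the constants $\Delta_{n,p}$ and $c_{1,p}$, and the reduction to a uniform direction and a beta variable. We know of no other finite-sample expansion of this predictive cost.

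**Nonconvex robust regression.** At a fixed scale, the Gaussian DPD loss is the Welsch loss. Loh (2017), Mei et al. (2018) and Hammouda et al. (2025) use local convexity to obtain estimation rates for such losses in linear models with random covariates. We also start from local convexity. Our setting has an arbitrary fixed kernel matrix and a jointly fitted covariance and scale, and we need the predictive risk with its leading constant.

**Concentration and covering.** Combining Lipschitz dependence of a convex fit on the noise with concentration is a known technique (Bellec & Tsybakov, 2017). So is the convexity of Gaussian variational objectives in a square root of the covariance (Challis & Barber, 2013). Our proof of global optimality adapts the iterated covering argument of Jambulapati et al. (2023) to a truncated quadratic with a kernel penalty.

## 3 PRELIMINARIES

Let the latent function follow $\mathcal{GP}(0,k/\tau_0)$, with observation noise variance $\sigma^2/\tau_0$. We observe $y\in\mathbb R^n$, $n\ge3$, and predict $y_*\in\mathbb R^p$. Put $K=k(X,X)/\sigma^2\succ0$ and $K_*=k(X,X_*)/\sigma^2$, and write $\mathrm{Cov}(y_*\mid y)=\sigma^2V/\tau_0$ with $V\succ0$. Define
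$$P=(I+K)^{-1},\qquad H=I-P,\qquad W=V^{-1/2}K_*^\top P,$$
$$h_i=H_{ii},\quad \bar h=\max_ih_i,\quad \nu=\operatorname{Tr}H,\quad \kappa=\max_iK_{ii},\quad h_*=\|W\|_F^2 .$$
Thus $h_i$ is a leverage, $\nu$ is the effective degrees of freedom, and $h_*$ is the quantity $h(X_*)$ of Anonymous (2027). Since $K_*^\top K^{-1}HK^{-1}K_*\preceq V$, the matrix $A=WH^{-1/2}$ satisfies $\|W\|\le\|A\|\le1$. The DPD loss depends on the units of the responses through
$$\ell_0=\tfrac12\log\{\tau_0/(2\pi\sigma^2)\},\qquad L_0=1+|\ell_0|.$$
Informal comparisons of orders hold $\ell_0$ fixed.

## 4 GLOBAL DPD FITTING AND STUDENTIZED PREDICTION

Let $\mathcal N(u,S)$ be the variational law of the latent training values, scaled by $\sqrt\tau/\sigma$. Put $e=\sqrt\tau y/\sigma-u$, $v_i=S_{ii}$, $g=\{\tau/(2\pi\sigma^2)\}^{\beta/2}$ and $\xi=(1+\beta)^{-3/2}$. The objective of Anonymous (2027, equation 7) is
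$$J_\beta=g\sum_i\Big(\xi-\frac{w_i}\beta\Big)+\frac n\beta-n+\mathrm{KL},\qquad w_i=\frac{\exp\{-\beta e_i^2/(2+2\beta v_i)\}}{\sqrt{1+\beta v_i}}, \tag{2}$$
where $\mathrm{KL}=D_{\rm KL}(\mathcal N(u,S)\,\|\,\mathcal N(0,K))$. At $\beta=0$ the fitted precision is $\hat\tau=n\sigma^2/y^\top Py$.

A *global fit* is any measurable choice of a minimizer of (2) subject to $\tau\ge\hat\tau/4$. This floor ensures that a minimizer exists almost surely. We show that it is inactive with high probability.

The predictor is Student-t with $n$ degrees of freedom, location $\sigma K_*^\top K^{-1}u/\sqrt\tau$, and scale matrix
$$(\sigma^2/\tau)\{V+K_*^\top K^{-1}(S-H)K^{-1}K_*\}.$$
Its gain in expected log predictive density over the ordinary plug-in Gaussian predictor is $G_p(\beta)$, and $G_p(0)=\Delta_{n,p}$.

## 5 FINITE-SAMPLE PREDICTIVE COST

### 5.1 Cost coefficients

Put $m=n+p$, $\lambda_0=\ell_0-3/2$ and $\Omega=W^\top W$. For symmetric $p\times p$ matrices let $\mathcal Q(D)=\|D\|_F^2-(\operatorname{Tr}D)^2/m$. Define
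$$c_{1,p}=\frac{h_*+p\nu/n}{2m},\qquad \mathcal E=h_*+\frac pm\Big(1+\frac{\nu^2}n\Big)\le3\min\{n,p\},$$
$$\begin{aligned}c_{2,p}={}&\sum_{i,j}\Big\{\frac{\lambda_0^2}2\Omega_{ij}P_{ij}+\frac98\Big(\Omega_{ij}^2-\frac{\Omega_{ii}\Omega_{jj}}m\Big)P_{ij}^2+\frac34\Omega_{ij}P_{ij}^3+\frac{3p}{2nm}P_{ij}^4\Big\}\\&+\frac{\lambda_0^2}4\,\mathcal Q\Big(WW^\top+\frac\nu nI\Big).\end{aligned} \tag{3}$$
The admissible range of $\beta$ is governed by
$$\Lambda=L_0+\log(1+\kappa)+\min\{1,\bar h\log(\mathrm e\kappa/\bar h)\}\log n\ \le\ L_0+2\log d_0 .$$

### 5.2 Expansion and retention threshold

**Theorem 1 (Dimension-free predictive cost).** *There are universal constants $c_0,C>0$ such that every global fit satisfies, for $0\le\beta\le c_0/\Lambda$,*
$$|G_p(\beta)-\Delta_{n,p}+c_{1,p}\beta|\le CL_0^2\,\mathcal E\beta^2, \tag{4}$$
$$|G_p(\beta)-\Delta_{n,p}+c_{1,p}\beta+c_{2,p}\beta^2|\le CL_0^2\,\mathcal E\beta^2\,(L_0\beta+n^{-1/4}). \tag{5}$$
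*With probability at least $1-C\{\beta/(n+n\kappa)\}^{10}$, the fit is the unique unconstrained global minimizer of $J_\beta$. If also $\beta\le b_0$, then (4) and (5) hold for the solution path of Anonymous (2027).*

**Corollary 1 (Retention threshold).** *Fix $\ell_0\ne3/2$ and assume $\bar h\le1/4$. With constants depending only on $\ell_0$, we have $c_{2,p}\asymp\mathcal E$ and, for $\beta\le c_0/\Lambda$,*
$$\Delta_{n,p}-G_p(\beta)=(c_{1,p}\beta+c_{2,p}\beta^2)(1+\varrho),\qquad|\varrho|\le\bar\varrho:=C'(\beta+n^{-1/4}).$$
*For $\rho\in(0,1]$, let $\beta_\rho$ be the positive root of $c_{1,p}\beta+c_{2,p}\beta^2=\rho\Delta_{n,p}$. When $\bar\varrho\le1/4$, the inequality $G_p(\beta)\ge(1-\rho)\Delta_{n,p}$ holds if $\beta\le(1-2\bar\varrho)\beta_\rho$ and fails if $\beta\ge(1+2\bar\varrho)\beta_\rho$.*

**Proposition 1 (The logarithm is necessary).** *Fix $n\ge3$, $\ell_0$ and $a_0>2$. Let $K=\kappa I$, and let the single test target be a new noisy response at the first training input. For every global fit, $G_1(a_0/\log\kappa)\to-\infty$ as $\kappa\to\infty$.*

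### 5.3 Discussion

**Training sample size.** Take a fixed Hölder continuous kernel and regular grids in a cube. The leverage $h_i$ is a scaled posterior variance, so it is at most the scaled error of averaging the $j$ nearest responses. That error is at most $1/j+C(j/n)^c$. Hence $\bar h$ decays polynomially, $\Lambda$ is bounded, and Theorem 1 holds on an interval independent of $n$.

**The dominant cost.** In the setting of Corollary 1, fix $p$, keep $\kappa$ bounded, and suppose $\nu\gtrsim1$ and $h_*\asymp\nu/n\to0$. Since $\Delta_{n,p}\sim p(p+6)/(4n^2)$ (Anonymous, 2027, Appendix C.2),
$$\beta_\rho\sim\sqrt{\rho\Delta_{n,p}/c_{2,p}}\asymp(n\nu)^{-1/2}.$$
This compares with the order $n^{-5/2}$ certified by (1). At the threshold, the linear term accounts for only a fraction $O(\sqrt{\nu/n})$ of the cost, so the quadratic term decides retention.

## 6 CONCLUSION

Under the conditions of Corollary 1, DPD fitting costs $c_{1,p}\beta+c_{2,p}\beta^2$ up to a small relative error, uniformly in the number of test targets. As in the earlier theorem, the model is correctly specified, the kernel is fixed, and the universal constants are not evaluated. We do not know whether the term $\log n$ in $\Lambda$ is needed for designs with large leverage.

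## A TOOLS FOR THE PROOFS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Theorem A.1 (The sphere; Ledoux, 2001; Aida & Stroock, 1994; Beckner, 1992).** *Let $z$ be uniform on $\sqrt n\,\mathbb S^{n-1}$, $n\ge3$, and let $q\ge2$.*

- *(a) If $f$ is 1-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cs^2}$.*
- *(b) If $f$ is Lipschitz, then $\|f-\mathbb Ef\|_q\le C_q\|\,|\nabla f|\,\|_q$.*
- *(c) If $f$ is a polynomial of degree at most four, then $\|f\|_q\le C_q\|f\|_2$.*

*In particular, $\|b^\top z\|_q\le C_q|b|$ and $\|z^\top Dz-\operatorname{Tr}D\|_q\le C_q\|D\|_F$. These two bounds also hold for $n\le2$.*

**Theorem A.2 (Dual Sudakov inequality for $\ell_\infty$; Pajor & Tomczak-Jaegermann, 1986).** *The ellipsoid $\{f\in\mathbb R^n:f^\top\Sigma^{-1}f\le R\}$ can be partitioned into at most $\exp(CRs^{-2}\max_i\Sigma_{ii}\log n)$ sets of $\ell_\infty$-diameter at most $s$.*

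**Theorem A.3 (Tropp, 2015, Theorem 3.6.1).** *For independent symmetric random matrices $X_i$ and $s>0$,*
$$\mathbb E\lambda_{\max}\Big(\sum_iX_i\Big)\le s^{-1}\log\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{sX_i}\Big).$$

**Theorem A.4 (Dasgupta & Gupta, 2003, Lemma 2.2).** *If $k,j\ge1$, $k+j=n$ and $s<k/n$, then*
$$\mathbb P\{\mathrm{Beta}(k/2,j/2)\le s\}\le(sn/k)^{k/2}(n/j)^{j/2}.$$

We also use Horn's inequality for singular values, $\prod_{j\le k}\sigma_j(XY)\le\prod_{j\le k}\sigma_j(X)\sigma_j(Y)$.

## B PROOF OF THEOREM 1

### B.1 Proof sketch

We first minimize $J_\beta$ over a convex set on which it is strongly convex. The solution is a Lipschitz function of the training direction, and its mean is an odd function. Concentration then shows that the constraints are inactive, and a covering argument shows that the solution is the global minimizer. Theorem A.1(b) gives dimension-free expansions of the fitted parameters. We insert these into the Student-t log density.

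**Conventions.** Assume $\beta>0$. We choose a large universal $t_0$, then a small universal $\epsilon$, then $c_0$. Put
$$M^2=\epsilon/\beta,\qquad N=n(1+\kappa)/\beta .$$
In B.2–B.4 the constants $c,C$ do not depend on $\epsilon$.

An event is *negligible* if, for each fixed $k$, its probability is at most $C_kN^{-k}$ once $c_0$ is small enough. Only finitely many $k$ are used. Since $1/(\beta\bar h)\ge\max\{1/\beta,\ c_0^{-1}\log(n+n\kappa)\}$, a probability $Ce^{-c'/(\beta\bar h)}$ is negligible for any fixed $c'>0$.

### B.2 Coordinates

Let $x=\sqrt{\hat\tau}y/\sigma$, $z=P^{1/2}x$, $r=P^{1/2}z$ and $\omega=n\tau_0/\hat\tau$. Then $z$ is uniform on $\sqrt n\,\mathbb S^{n-1}$ and independent of $\omega\sim\chi_n^2$.

Put $\ell=\ell_0+\frac12\log(n/\omega)$, $L=1+|\ell|$ and $g_1=e^{\beta\ell}$. Chi-square tail bounds give $\|\ell-\ell_0\|_q\le C_qn^{-1/2}$ and $\mathbb P(\beta L>\epsilon)\le2e^{-cnM^2}$, which is negligible. Until B.6 we condition on a value of $\ell$ with $\beta L\le\epsilon$.

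Parametrize the fit by $\theta=(t,a,B)$, with $B\succ0$ symmetric:
$$\tau=t^2\hat\tau,\qquad u=tHx+H^{1/2}a,\qquad S=H^{1/2}B^2H^{1/2}.$$
The ordinary fit is $\theta_0=(1,0,I)$. We use the norm $\|\theta\|^2=nt^2+|a|^2+\|B\|_F^2$ and measure gradients in its dual.

Let $b_i$ be the $i$th column of $H^{1/2}$, and put $\delta=H^{1/2}a$ and $Y_i=(e_i,Bb_i)$. Then $g=g_1t^\beta$, $e=tr-\delta$ and $v_i=|Bb_i|^2$. Completing the square gives $J_\beta=J_0+\sum_i\phi(t,Y_i)$, where
$$\begin{aligned}J_0&=-n(\ell+\log t)+\tfrac12\textstyle\sum_i|Y_i|^2+\mathrm{KL}\\&=n(t^2/2-\log t)+\tfrac12|a|^2+\tfrac12\|B\|_F^2-\log\det B+\text{const},\\ \phi(t,Y)&=\{g(\xi-1/\beta)+1/\beta-1+\ell+\log t\}+gF(Y)-|Y|^2/2,\end{aligned} \tag{6}$$
and $F(Y_i)=(1-w_i)/\beta$. In particular, $J_0$ is 1-strongly convex.

For standard Gaussian $Z$, $F(Y_i)$ is the expectation of $(1-e^{-\beta s^2/2})/\beta$ at $s=e_i+b_i^\top BZ$. The second derivative of this function differs from one by at most $C\min(1,\beta s^2)$. Hence, for $t\in[1/t_0,t_0]$,
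$$\|\nabla^2\phi\|+\frac{|\nabla\phi|}{1+|Y|}\le C\min\{1,\beta(L+|Y|^2)\}. \tag{7}$$
The inequality $e^s\ge1+s$ also gives
$$w_i\le(1+\beta|Y_i|^2)^{-1/2},\qquad \tfrac14\min(|Y|^2,1/\beta)\le F(Y)\le\tfrac12|Y|^2. \tag{8}$$
Finally, $\nabla_Y\phi(t,Y_i)=(\eta_i,\gamma_iBb_i)$ and $\partial_tJ_\beta=n(t-1/t)-t^{-1}\sum_i\psi_i$, where
$$\eta_i=\frac{gw_ie_i}{1+\beta v_i}-e_i,\qquad\gamma_i=\frac{gw_i}{1+\beta v_i}\Big(1-\frac{\beta e_i^2}{1+\beta v_i}\Big)-1,$$
$$\psi_i=g(w_i-\beta\xi)-1-tr_i\eta_i .$$

### B.3 Construction of the fitted solution

Consider the symmetric convex set
$$\mathcal G=\Big\{r:\ |r|^2\le n,\quad\sum_ir_i^4\le nM^2,\quad\|\mathrm{diag}(r)H^{1/2}\|^2\le\epsilon M^2\Big\}.$$

**The event $r\notin\mathcal G$ is negligible.** The first condition always holds. The second is automatic if $n\le M^2$. Otherwise it fails with probability at most $2e^{-cM\sqrt n}$, by Theorem A.1(a) applied to the $\ell_4$ norm.

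For the third, Theorem A.3 with $s=1/(4\bar h)$ gives $\mathbb E\|\sum_iZ_i^2b_ib_i^\top\|\le2+4\bar h\log n$. Since $P\preceq I$, Jensen's inequality gives
$$\mathbb E\|\mathrm{diag}(r)H^{1/2}\|\le C(1+\bar h\log n)^{1/2}\le\sqrt\epsilon M/2 .$$
This norm is $\sqrt{\bar h}$-Lipschitz in $z$, so the condition fails with probability at most $2e^{-c\epsilon M^2/\bar h}$.

**A strongly convex problem.** Let
$$\Theta=\{\theta:\ 1/t_0\le t\le t_0,\ \max_i|\delta_i|\le M,\ I/2\preceq B\preceq2I\}.$$
On $\Theta$, the right side of (7) at $Y_i$ is at most $C\mu_i$, where $\mu_i=\min(1,\epsilon+\beta r_i^2)$. For $r\in\mathcal G$,
$$\sum_i\mu_i(1+r_i^2)\le C\epsilon n,\qquad\Big\|\sum_i\mu_ib_ib_i^\top\Big\|\le C\epsilon. \tag{9}$$
Thus $J_\beta$ is $\frac12$-strongly convex on $\Theta$, and $\|\nabla J_\beta(\theta_0)\|^2\le C\epsilon n$. Its minimizer $\theta^*$ on $\Theta$ therefore satisfies
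$$\|\theta^*-\theta_0\|^2\le C\epsilon n. \tag{10}$$

Changing $r$ by $\Delta r$ within $\mathcal G$ changes the gradient at this point by at most $C|\Delta r|$. Indeed, $\nabla^2\phi$ is bounded, $\sum_i|\Delta Y_i|^2\le2\|\Delta\theta\|^2$ for any increment $\Delta\theta$, and $|\eta|\le C|e|\le C\sqrt n$. By strong convexity, $\theta^*$ is $C$-Lipschitz in $r$.

Extend $\theta^*$ to all $z$ by projecting $r$ onto $\mathcal G$. By symmetry, $a^*$ is odd in $z$, while $t^*$ and $B^*$ are even. The vectors $\delta,e,v,\eta,t\mathbf 1$ and $tz$, evaluated at $\theta^*$, are $C$-Lipschitz in $z$. After clipping $\ell$ to $\{\beta L\le\epsilon\}$, the same argument shows that $\theta^*$ is $N^C$-Lipschitz in $\ell$.

**The constraints are inactive.** Each $\delta_i^*$ is odd and $C\sqrt{\bar h}$-Lipschitz. Outside a negligible event, therefore,
$$r\in\mathcal G,\qquad\max_i|\delta^*_i|\le\epsilon M. \tag{11}$$
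The constraint on $t$ is inactive by (10). If $q$ is a unit eigenvector of $B^*$ with eigenvalue $s$, then by (9) the derivative of $J_\beta$ in direction $qq^\top$ is within $C\epsilon$ of $s-1/s$. This excludes $s=1/2$ and $s=2$.

So on (11) the point $\theta^*$ is stationary. With $\mathsf G=\mathrm{diag}(\gamma)$, it satisfies
$$a=H^{1/2}\eta,\qquad B^{-2}=I+H^{1/2}\mathsf GH^{1/2},\qquad n(t^2-1)=\sum_i\psi_i. \tag{12}$$

### B.4 Global minimality

In this subsection $\eta$ and $\gamma$ are evaluated at $\theta^*$. Put $\alpha=P^{1/2}(t^*z+P^{1/2}\eta)$. On (11), $\alpha=e^*+\eta$, and so $|\alpha_i|\le C(|r_i|+\epsilon M)$.

#### B.4.1 Two uniform inequalities

For a vector or matrix $\mathsf D$ with rows $\mathsf d_1,\dots,\mathsf d_n$, define
$$\mathcal H(\mathsf D)=\|K^{-1/2}\mathsf D\|_F^2+\sum_i\min(|\mathsf d_i|^2,M^2).$$

**Lemma B.1.** *Outside a negligible event, every $\mathsf D$, with first column $f$ and $T=\{i:|\mathsf d_i|>M\}$, satisfies*
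$$\sum_ir_i^2\min\Big(\frac{|\mathsf d_i|^2}{M^2},1\Big)\le C\epsilon\mathcal H(\mathsf D),\qquad\Big|\sum_{i\in T}\alpha_if_i\Big|+\Big|\sum_{i\in T}r_if_i\Big|\le C\sqrt\epsilon\,\mathcal H(\mathsf D).$$

*Proof.* The function $\sqrt{\mathcal H}$ is subadditive. Since $H^{-1}=K^{-1}+I$,
$$f^\top H^{-1}f\le(s/M)^2\mathcal H(f)\quad\text{whenever }s\ge\max(M,\max_i|f_i|). \tag{13}$$
Also $f_i^2\le\bar h\,f^\top H^{-1}f$. Hence $\max_i|f_i|>M$ implies $\mathcal H(f)\ge M^2/\bar h$.

*Covering.* For $R\ge M^2$, the set $\{f:\mathcal H(f)\le R\}$ contains an $M$-net in $\ell_\infty$ of log-cardinality at most $C\Lambda R/M^2$. This follows by taking the better of two constructions.

- Round each coordinate toward zero to a multiple of $M/2$. At most $\min(n,4R/M^2)$ coordinates remain nonzero, each of size at most $\sqrt{\kappa R}$. The number of cells has logarithm at most $C(R/M^2)\log(n+n\kappa)$.
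- Use Theorem A.2 with $\Sigma=K$ to obtain cells of diameter $M\sqrt{\kappa/\bar h}$. By (13), a cell of diameter at most $s$, where $s\ge M$, lies in a translate of $\{f^\top H^{-1}f\le4Rs^2/M^2\}$. Theorem A.2 splits it into cells of diameter $s/2$. Each stage adds at most $CR\bar h\log n/M^2$ to the log-cardinality, and $C\log(\mathrm e\kappa/\bar h)$ stages suffice.

*One net point.* Fix $\hat f$ in the net. The function $\{\sum_ir_i^2\min(\hat f_i^2/M^2,1)\}^{1/2}$ of $z$ is 1-Lipschitz, with mean at most $\sqrt R/M$. Put $\tilde f_i=\hat f_i1\{|\hat f_i|>2M\}$. Then
$$\tilde f^\top P\tilde f=\min_u\{u^\top K^{-1}u+|\tilde f-u|^2\}\le4R,$$
by taking $u=\hat f$. So $\alpha^\top\tilde f$ and $r^\top\tilde f$ are odd and $C\sqrt R$-Lipschitz. With probability at least $1-6e^{-c\epsilon R}$,
$$\sum_ir_i^2\min(\hat f_i^2/M^2,1)\le\epsilon R,\qquad|\alpha^\top\tilde f|+|r^\top\tilde f|\le\sqrt\epsilon R. \tag{14}$$
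Since $\Lambda/M^2\le c_0/\epsilon$, we may take a union bound over the nets at all levels $R=2^jM^2/\bar h$, $j\ge0$. The failure probability is at most $C_\epsilon e^{-c\epsilon M^2/\bar h}$.

*All vectors.* Given $f$, set $\hat f=0$ and $R=\mathcal H(f)$ if $\max_i|f_i|\le M$. Otherwise choose a level $R\in[\mathcal H(f),2\mathcal H(f)]$ and a net point $\hat f$ within distance $M$ of $f$. By (13) and $r\in\mathcal G$, we have $\sum_ir_i^2(f_i-\hat f_i)^2\le4\epsilon M^2R$. Together with (14), this proves the first inequality for vectors.

*Matrices.* Apply the vector inequality to $\mathsf DZ$ and average over a standard Gaussian $Z$, using $\mathbb E\min\{(\mathsf d_i^\top Z)^2,M^2\}\asymp\min(|\mathsf d_i|^2,M^2)$. This proves the first inequality.

For the second, $\tilde f$ is supported on $T$ and $|f_i-\tilde f_i|\le3M$. Thus
$$\Big|\sum_T\alpha_if_i\Big|\le\sqrt\epsilon R+3M|T|^{1/2}\Big(\sum_T\alpha_i^2\Big)^{1/2}.$$
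Here $R\le2\mathcal H(\mathsf D)$ and $M^2|T|\le\mathcal H(\mathsf D)$, and the first inequality gives $\sum_T\alpha_i^2\le C\epsilon\mathcal H(\mathsf D)$. The same argument applies to $r$. □

#### B.4.2 Competitors with $1/t_0\le t\le t_0$

Write $\theta-\theta^*=(\Delta t,\Delta a,\Delta B)$, and apply Lemma B.1 to $\mathsf D=H^{1/2}[\Delta a,\Delta B]$. Put $\mathcal H=\mathcal H(\mathsf D)$ and $\mathcal H'=\mathcal H-M^2|T|$.

Since $\theta^*$ is stationary, $J_\beta(\theta)-J_\beta(\theta^*)$ is the sum of the first-order Taylor remainders of the terms in (6). Let $\mathcal B\ge0$ be the remainder of $-\log\det B$. The remainders have the following lower bounds.

- For $J_0$, the bound is $\frac n2\Delta t^2+\frac12\mathcal H'+\frac12\sum_T|\mathsf d_i|^2+\mathcal B$.
- For $\phi(t,Y_i)$ with $i\notin T$, (7) gives $-C\mu_i\{(1+r_i^2)\Delta t^2+|\mathsf d_i|^2\}$.
- For $i\in T$, (8) and (11) give $gF(Y_i)\ge cM^2-Cr_i^2$ and $|Y_i^*|^2\le C(1+r_i^2+\epsilon^2M^2)$. Expanding $\phi$ term by term gives
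$$cM^2-Cr_i^2-\tfrac12|\mathsf d_i|^2+(\alpha_i+r_i\Delta t)f_i-(1+\gamma_i)b_i^\top B^*\Delta Bb_i .$$

Put $E_T=\sum_T(1+\gamma_i)b_ib_i^\top$. Summing, and using (9) and Lemma B.1,
$$J_\beta(\theta)-J_\beta(\theta^*)\ge\tfrac n4\Delta t^2+c\mathcal H+\mathcal B-\operatorname{Tr}(B^*E_T\Delta B). \tag{15}$$

It remains to bound the trace. By (12), $E_T=B^{*-2}-E$, where $E=P+\sum_{T^c}(1+\gamma_i)b_ib_i^\top$. Let $E_0=P+\sum_{T^c}b_ib_i^\top\preceq I$. Since the $\gamma_i$ are bounded,
$$\|E\Delta B\|_F\le C\|E_0^{1/2}\Delta B\|_F\le C\sqrt{\mathcal H'}.$$
Also $\det E_0=\det P_{TT}\ge1/\det(I+K_{TT})\ge(1+\kappa)^{-|T|}$.

Let $X=B^{*-1/2}\Delta BB^{*-1/2}$ have eigenvalues $s_1\ge s_2\ge\cdots$, so that $\mathcal B=\sum_j\{s_j-\log(1+s_j)\}$. Let $\Pi$ project onto the range of $B^{*3/2}E_T$, which has dimension at most $|T|$. Then
$$\begin{aligned}\operatorname{Tr}(B^*E_T\Delta B)&=\operatorname{Tr}(\Pi X)-\operatorname{Tr}(\Pi B^{*3/2}E\,\Delta B\,B^{*-1/2})\\&\le\mathcal B+\sum_{j\le|T|}\log(1+s_j^+)+C\sqrt{|T|\mathcal H'} .\end{aligned}$$
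Suppose $k$ of the first $|T|$ eigenvalues exceed one. Horn's inequality gives
$$\prod_{j\le k}s_j\le2^k(\det E_0)^{-1/2}\prod_{j\le k}\sigma_j(E_0^{1/2}\Delta B).$$
Taking logarithms and using $\log\sigma_j\le\sigma_j$, we obtain
$$\operatorname{Tr}(B^*E_T\Delta B)-\mathcal B\le C|T|\log(2+\kappa)+C\sqrt{|T|\mathcal H'}\le C(\Lambda/M^2+1/M)\,\mathcal H .$$
For small $c_0$, the right side of (15) is therefore positive unless $\theta=\theta^*$.

#### B.4.3 Competitors with $t\notin[1/t_0,t_0]$

The constants in this part do not depend on $t_0$. For a set $U$ of $k$ indices, let $Q_U=x_U^\top(I+K_{UU})^{-1}x_U$. This is the squared length of the projection of $z$ onto a fixed $k$-dimensional subspace. We claim that, outside a negligible event,
$$Q_U\ge\tfrac n2(|U|/n)^{M^2}\quad\text{for all }U. \tag{16}$$
For $j=n-k\ge1$, use $\binom nk\le(n/k)^k(n/j)^j$ and $j\log(n/j)\le k/10+Ck\log(n/k)$. By Theorem A.4, (16) fails for some set of size $k$ with probability at most $\exp\{-k/6-M^2k\log(n/k)/4\}$. Summing separately over $k\le n/2$ and $k>n/2$ gives $n^{1-cM^2}+ne^{-n/12-M^2/8}$, which proves the claim.

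The Gibbs variational inequality gives, for all $\theta$ and $U$,
$$\tfrac18\sum_U|Y_i|^2+\mathrm{KL}\ge\tfrac18t^2Q_U+\tfrac12\log\det(I+K_{UU}/4). \tag{17}$$
Put $\mathcal I=\frac12\log\det(I+K)\le\frac n2\log(1+\kappa)$, and note that $g_1\in[1/2,2]$. For $U=\{i:|Y_i|^2\le1/\beta\}$, inequalities (8), (17) and Fischer's determinant inequality give
$$g_1\sum_iF(Y_i)+\mathrm{KL}\ge\mathcal I-n+\tfrac18t^2Q_U+\frac{|U^c|}{16\beta}. \tag{18}$$

Suppose $J_\beta(\theta)\le J_\beta(\theta_0)$. At $\theta_0$ we have $\sum_i|Y_i|^2\le2n$ and $\mathrm{KL}\le\mathcal I+n/2$. Therefore
$$n(g_1-g)/\beta+g\sum_iF(Y_i)+\mathrm{KL}\le\mathcal I+Cn. \tag{19}$$
Each of the following three cases is impossible.

*Case $t<1/t_0$.* Multiplying (18) by $t^\beta$ and using (19) gives $(1-t^\beta)(ng_1/\beta-\mathcal I)\le Cn$. Hence $\min\{\log(1/t),1/\beta\}\le C$, which is false for large $t_0$ and small $c_0$.

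*Case $t>t_0$ and $\beta\log t\le1/128$.* Now (18) and (19) give $t^2Q_U/8+|U^c|/(16\beta)\le4n\log t$. Thus $|U|/n\ge t^{-128\beta}$, and (16) gives $Q_U\ge n/(2t)$. It follows that $t\le64\log t$, which is false for large $t_0$.

*Case $\beta\log t>1/128$.* Take instead $U=\{i:|Y_i|^2\le\sqrt t\}$. By (8), $gw_i/\beta\le1$ off $U$. Then (19) gives $\mathrm{KL}-g|U|/\beta\le-n/(4\beta)$. Hence $|U|/n\ge1/(4g)\ge t^{-C\beta}$, and again $Q_U\ge n/(2t)$. But (17) gives $t^2Q_U\le n\sqrt t+8ng/\beta\le2n\sqrt t$, a contradiction.

Let $\mathcal A$ be the event on which $\beta L\le\epsilon$, (11), Lemma B.1 and (16) all hold. Its complement is negligible. On $\mathcal A$, the point $\theta^*$ is the unique global minimizer, and $t^*>1/2$. This proves the probability statement of Theorem 1.

### B.5 Moment bounds for the fitted parameters

We now drop the stars. Write $X=O(s)$ if $\|\,|X|1_{\mathcal A}\|_q\le C_qs$ for each fixed $q$, once $c_0$ is small enough. Only finitely many $q$ are used, and products are handled by Hölder's inequality. Put $\varepsilon=\nu/n+n^{-1/2}$.

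View $\eta_i,\gamma_i,\psi_i$ as functions of $(t,r_i,\delta_i,v_i)$. They vanish at $\beta=0$. By Taylor's theorem in $\beta$, they and their partial derivatives up to order three are bounded by $C\beta L(1+|r_i|+|\delta_i|)^C$. After subtracting the term linear in $\beta$, the factor $\beta L$ improves to $\beta^2L^2$. At $(1,r_i,0,h_i)$ the linear coefficients are
$$\dot\eta_i=\Big(\ell-\frac{r_i^2+3h_i}2\Big)r_i,\quad\dot\gamma_i=\ell-\frac{3(r_i^2+h_i)}2,\quad\dot\psi_i=\ell-1-\frac{r_i^2+h_i}2-r_i\dot\eta_i .$$
Put $\dot\tau=n^{-1}\sum_i\dot\psi_i$.

**Lemma B.2.** *For every deterministic matrix $Q$ with $n$ columns:*

- *(a) $Q\eta=O(\beta L\|Q\|_F)$ and $v_i-h_i=O(\beta Lh_i)$.*
- *(b) $t-1=O(\beta L\varepsilon)$, $\ t^2-1=\beta\dot\tau+O(\beta^2L^2\varepsilon)$, and $\gamma_i=\beta\dot\gamma_i+O(\beta^2L^2)$.*
- *(c) $Q(\eta-\beta\dot\eta)=O(\beta^2L^2\|Q\|_F)$.*
- *(d) $\partial_\ell t=\beta z^\top Hz/(2n)+O(\beta^2L\nu/n)$.*

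*Proof.* Suppose the functions $\chi_i(t,r_i,\delta_i,v_i)$ are odd in $(r_i,\delta_i)$, with first derivatives bounded by $s(1+|r_i|+|\delta_i|)^C$. For a fixed vector $o$, the function $o^\top\chi$ is odd in $z$. By the Lipschitz bounds of B.3, its gradient is at most $Cs\{\sum_io_i^2(1+|r_i|+|\delta_i|)^C\}^{1/2}$. The variables $r_i,\delta_i$ have bounded moments. Theorem A.1(b), applied to each row of $Q$, and Minkowski's inequality give
$$Q\chi=O(s\|Q\|_F). \tag{20}$$

(a) The first claim is a case of (20). In particular, $a=O(\beta L\sqrt\nu)$ and $\delta_i=O(\beta L\sqrt{h_i})$. By (12), $S-H=-H\mathsf GH+H\mathsf GS\mathsf GH$. Hence $|v_i-h_i|\le C\sum_jH_{ij}^2|\gamma_j|$, and $\sum_jH_{ij}^2\le h_i$.

(b) Expand in $(\delta_i,v_i-h_i)$. The term linear in $\delta$ is $(H^{1/2}\chi)^\top a$, where $\chi_i=\partial_\delta\psi(1,r_i,0,h_i)$ is odd. By (a) and (20),
$$\sum_i\psi(1,r_i,\delta_i,v_i)=\sum_i\psi(1,r_i,0,h_i)+O(\beta^2L^2\nu).$$
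For $Z\sim\mathcal N(0,1)$, the variable
$$\psi(1,Z,0,0)=g_1\{(1-Z^2)e^{-\beta Z^2/2}-\beta\xi\}+Z^2-1$$
has mean zero for every $\beta$. Moreover, $r_i$ has the law of $\sqrt{1-h_i}\,z_1$, and $z_1$ can be coupled to $Z$ within $C_qn^{-1/2}$ in $L^q$.

So $n^{-1}\sum_i\psi(1,r_i,0,h_i)$ has mean at most $C\beta L\varepsilon$ in absolute value. Its fluctuation is $O(\beta Ln^{-1/2})$ by Theorem A.1(b). The same argument shows that it differs from $\beta\dot\tau$ by $O(\beta^2L^2\varepsilon)$.

Since $\partial_t^2J_\beta\ge n/2$ on $\Theta$,
$$|t-1|\le\frac2n\Big|\sum_i\psi(1,r_i,\delta_i,v_i)\Big|=O(\beta L\varepsilon).$$
Replacing $t$ by 1 on the right side of the last equation in (12) therefore costs $O(n\beta^2L^2\varepsilon)$. This gives the second claim, and the third follows from the bounds on $t-1$, $\delta_i$ and $v_i-h_i$.

(c) We first bound three gradients, by differentiating (12) in $z$ almost everywhere on $\mathcal A$. Let $\pi$ be a vector whose entries are polynomials in $z$ of degree at most four, and put $s_\pi=(\mathbb E|\pi|^2)^{1/2}$. We claim that
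$$\sum_i\pi_i\nabla t,\qquad\sum_i\pi_i\nabla\delta_i,\qquad\sum_i\pi_i\nabla v_i\qquad\text{are all }O(\beta Ls_\pi). \tag{21}$$
The last equation in (12) and the Lipschitz bounds give $\nabla t=O(\beta L/\sqrt n)$. This handles the first sum.

Let $\mu'_j$ be the norm of the derivative of $(\eta_j,\gamma_j)$ with respect to $(t,e_j,v_j)$. Then $\mu_j'\le C$ and $\mu'_j=O(\beta L)$. Since $\delta=H\eta$, the second sum has squared norm at most $C\sum_j\mu_j'^2(H\pi)_j^2$. Theorem A.1(c) gives $\sum_j\|(H\pi)_j\|_q^2\le C_qs_\pi^2$, as required.

For the third sum, $\nabla v_i=-\sum_jS_{ij}^2\nabla\gamma_j$ and $\sum_iS_{ij}^2\le16$. By Cauchy–Schwarz, its squared norm is at most $C\sum_i\pi_i^2\sum_j\mu_j'^2S_{ij}^2$. Since $S=H-S\mathsf GH$, the inner sum is at most $C\sum_j(\mu_j'^2+\gamma_j^2)H_{ij}^2=O(\beta^2L^2)$. This proves (21).

Now fix a row $o$ of $Q$. The part of $\eta$ beyond first order in $\beta$ is covered by (20). What remains is $\beta$ times the odd function
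$$\Phi=\sum_io_i\Big\{\Big(\ell+\log t-\frac{e_i^2+3v_i}2\Big)e_i-\dot\eta_i\Big\}.$$
In $\nabla\Phi$, replace each partial derivative by its value at $(1,r_i,0,h_i)$. By (a) and (b), this costs $O(\beta L^2|o|)$. The terms in $\nabla r_i$ then cancel, and the others have the form (21) with $s_\pi\le CL|o|$. Off $\mathcal A$, we have $|\nabla\Phi|\le N^C|o|$. Theorem A.1(b) gives $\Phi=O(\beta L^2|o|)$, and summing over rows proves (c).

(d) By (2), $\partial_\ell\nabla J_\beta=\beta(\nabla J_\beta-\nabla\mathrm{KL})$, where gradients are now in $\theta$. Stationarity gives
$$\nabla^2J_\beta\,\partial_\ell\theta=\beta\nabla\mathrm{KL}. \tag{22}$$
By (6), $\partial_t\mathrm{KL}=tz^\top Hz+r^\top H^{1/2}a=z^\top Hz+O(\beta L\nu)$ and $\nabla_a\mathrm{KL}=a+H^{1/2}e=O(\sqrt\nu)$. By (12), $\nabla_B\mathrm{KL}$ is the symmetric part of $-BH^{1/2}(I+\mathsf G)H^{1/2}$, whose Frobenius norm is at most $C\sqrt\nu$. Strong convexity gives $\|\partial_\ell\theta\|=O(\beta\sqrt\nu)$.

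Consider the $t$-row of (22). Its diagonal entry is $2n+O(\beta Ln)$ and is at least $n/2$. Its $a$-block is $-t^{-1}H^{1/2}(\partial_\delta\psi_i)_i$, which is $O(\beta L\sqrt\nu)$ by (20). Its $B$-block has norm at most $C\{\sum_ih_i(\partial_v\psi_i)^2\}^{1/2}=O(\beta L\sqrt\nu)$. Solving this row, with $z^\top Hz=O(\nu)$, proves (d). □

### B.6 Propagation to the predictive density

We now average over $\ell$ and the test responses as well, so $L$ may be replaced by $L_0$. Put
$$\vartheta=\beta L_0\sqrt{\mathcal E},\qquad\mathcal R=\vartheta^2(\beta L_0+n^{-1/4}).$$
We have $np\varepsilon^2/m\le2\mathcal E$ and $\mathcal R\ge N^{-C}$. Thus the factor $1_{\mathcal A}$ may be inserted into or removed from the expectation of any variable with $L^2$ norm at most $N^C$.

#### B.6.1 The loss

The test error standardized by the ordinary predictor is $\zeta=\sqrt{n/\omega}\,Z$, where $Z\sim\mathcal N(0,I_p)$ is independent of $y$. In these units the DPD predictor has location $d=Aa/t$ and scale $t^{-2}\Gamma$, where $\Gamma=I+A(B^2-I)A^\top$. Hence $\Delta_{n,p}-G_p(\beta)=\mathbb E\mathcal L$, with
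$$\mathcal L=-p\log t+\tfrac12\log\det\Gamma+\frac m2\log\frac{n+t^2(\zeta-d)^\top\Gamma^{-1}(\zeta-d)}{n+|\zeta|^2}. \tag{23}$$
We compute $\mathbb E\mathcal L1_{\mathcal A}$ here and treat $\mathcal A^c$ in B.7.

On $\mathcal A$, (12) gives $d=W\eta/t$ and
$$\Gamma-I=-W\mathsf GH^{1/2}B^2A^\top=-W\mathsf GW^\top+W\mathsf GS\mathsf GW^\top .$$
The eigenvalues of $\Gamma$ lie in $[1/4,4]$, so
$$\pm(\Gamma^{-1}-I-W\mathsf GW^\top)\preceq CW\mathsf G^2W^\top. \tag{24}$$
Let $W_i$ be the columns of $W$. If $\pm E\preceq W\mathrm{diag}(s_i)W^\top$ with $s_i\ge0$, then Jensen's inequality on each eigenvector of $E$ gives
$$\operatorname{Tr}|E|^k\le\sum_i|W_i|^2s_i^k\qquad(k\ge1). \tag{25}$$

Put $s=t^{-2p/m}-1$ and $D=t^{2n/m}\Gamma^{-1}-I$. Lemma B.2, (24) and (25) give
$$\sqrt n|s|+\|D\|_F+|d|=O(\vartheta),\qquad n|s|^3+\operatorname{Tr}|D|^3+|d^\top Dd|=O(\beta L_0\vartheta^2). \tag{26}$$
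For the last term we used $|d^\top(\Gamma^{-1}-I)d|\le C\sum_i|\gamma_i|(W_i^\top d)^2$ and $W_i^\top d=O(\beta L_0|W_i|)$.

Let $\mathsf b=|Z|^2/(\omega+|Z|^2)\sim\mathrm{Beta}(p/2,n/2)$ and $\mathsf u=Z/|Z|$. Then (23) becomes
$$\mathcal L=-\tfrac n2\log(1+s)-\tfrac12\log\det(I+D)+\tfrac m2\log(1+X),$$
$$X=(1-\mathsf b)s+\mathsf b\,\mathsf u^\top D\mathsf u-2\sqrt{\frac{\mathsf b(1-\mathsf b)}n}\,\mathsf u^\top(I+D)d+\frac{1-\mathsf b}n\,d^\top(I+D)d .$$

Put $\Upsilon=m\mathsf b-p$. Beta moments satisfy $\|\mathsf b\|_q\le C_qp/m$, $\|1-\mathsf b\|_q\le C_qn/m$ and $\|\Upsilon\|_q\le C_q\sqrt{np/m}$. We can write
$$mX=ns+\operatorname{Tr}D+\Upsilon\Big(\frac{\operatorname{Tr}D}p-s\Big)+\Big(1-\frac\Upsilon n\Big)d^\top(I+D)d+X_0,$$
where $X_0$ has mean zero given $(y,\mathsf b)$. Theorem A.1, applied to $\sqrt p\,\mathsf u$, gives $X_0=O(\vartheta)$.

Since $\mathcal E\le3m$, it follows that
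$$\sqrt mX=\frac{ns+\operatorname{Tr}D}{\sqrt m}+O\{\vartheta(n^{-1/2}+\beta L_0)\},\qquad m|X|^3=O(\beta L_0\vartheta^2).$$
Also $1+X\ge c$ on $\mathcal A$, because $|d|^2\le n$ by (10). We expand the three logarithms to second order and use
$$ns^2+\|D\|_F^2-(ns+\operatorname{Tr}D)^2/m=\mathcal Q(D-sI).$$
This gives
$$\mathbb E\mathcal L1_{\mathcal A}=\mathbb E1_{\mathcal A}\Big\{\frac\Upsilon{2p}\operatorname{Tr}(D-sI)+\frac12|d|^2+\frac14\mathcal Q(D-sI)\Big\}+O(\mathcal R). \tag{27}$$
Here $D-sI=\varphi(t)I+t^{2n/m}(\Gamma^{-1}-I)$, with $\varphi(t)=t^{2n/m}-t^{-2p/m}$.

#### B.6.2 The linear cost

The variable $\mathsf b$ is independent of $\omega+|Z|^2$. With that sum fixed, $\partial_{\mathsf b}\ell=1/\{2(1-\mathsf b)\}$. Integration by parts against the beta density therefore gives
$$\mathbb E[\Upsilon f(\ell)]=\mathbb E[\mathsf bf'(\ell)] \tag{28}$$
for Lipschitz $f$.

Apply (28) to $\varphi(t)$ at fixed $z$. Since $\varphi'(t)=2+O(\beta L_0)$ and $\mathbb Ez^\top Hz=\nu$, Lemma B.2(d) gives
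$$\tfrac12\mathbb E[\Upsilon\varphi(t)]=\frac{\beta p\nu}{2mn}+O\Big(\beta^2L_0\frac{p\nu}{mn}+\mathcal R\Big).$$
The error is $O(\mathcal R)$, because $p\nu/(mn)\le\mathcal E/\sqrt n$.

Next, Lemma B.2(b) and (24) give
$$t^{2n/m}\operatorname{Tr}(\Gamma^{-1}-I)=\beta\sum_i|W_i|^2\dot\gamma_i+O(\beta^2L_0^2h_*).$$
By (28), $\mathbb E[\Upsilon\dot\gamma_i]=p/m$. So the main term contributes $\beta h_*/(2m)$ to (27).

The error term depends only on $y$, so in its expectation we may replace $\Upsilon$ by $\bar\Upsilon=\mathbb E[\Upsilon\mid\ell]$. Since $\partial_\ell\bar\Upsilon=2m\,\mathbb E[\mathsf b(1-\mathsf b)\mid\ell]$, (28) gives
$$\mathbb E\bar\Upsilon^2=\mathbb E[\mathsf b\,\partial_\ell\bar\Upsilon]\le Cnp^2/m^2 .$$
The error term thus contributes $O(\beta^2L_0^2h_*/\sqrt n)$. Altogether, the first term of (27) equals $c_{1,p}\beta+O(\mathcal R)$.

#### B.6.3 The quadratic cost

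The function $\sqrt{\mathcal Q}$ is a norm bounded by $\|\cdot\|_F$, and $\mathcal Q(I)=np/m$. By Lemma B.2, (24) and (25), the other two terms of (27) equal
$$\beta^2\,\mathbb E\Big\{\tfrac12|W\dot\eta|^2+\tfrac14\mathcal Q\big(\dot\tau I+W\mathrm{diag}(\dot\gamma)W^\top\big)\Big\}+O(\mathcal R). \tag{29}$$

Put $\lambda=\ell-3/2$, and define the Hermite polynomials
$$r_i^{[2]}=r_i^2-P_{ii},\qquad r_i^{[3]}=r_i^3-3P_{ii}r_i,\qquad r_i^{[4]}=r_i^4-6P_{ii}r_i^2+3P_{ii}^2 .$$
Using $P_{ii}=1-h_i$, we find
$$\dot\eta_i=\lambda r_i-\tfrac12r_i^{[3]},\qquad\dot\gamma_i=\lambda-\tfrac32r_i^{[2]},$$
$$\dot\tau=\frac{\lambda\nu}n+\frac1{2n}\sum_ir_i^{[4]}+\frac1{2n}\sum_i(2-2\lambda-3h_i)r_i^{[2]} .$$

We make three replacements. Each changes the arguments of the two squared norms in (29) by $O(L_0\sqrt{\mathcal E}\,n^{-1/4})$ in those norms, and hence changes (29) by $O(\mathcal R)$.

1. Drop the last sum in $\dot\tau$. We have $\sum_ir_i^{[2]}=\nu-z^\top Hz$ and $\sum_ih_i^2\le\nu$. By Theorem A.1, the dropped term is $O(L_0\sqrt\nu/n)$, and $\sqrt\nu/n\le\varepsilon n^{-1/4}$.
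2. Replace $\lambda$ by $\lambda_0$, using $\lambda-\lambda_0=O(n^{-1/2})$.
3. Replace $r$ by $\varsigma r\sim\mathcal N(0,P)$, where $\varsigma=\sqrt{\omega/n}=1+O(n^{-1/2})$. For $\dot\eta$ and $\dot\gamma$, apply (20) and (25) to each homogeneous part. The sum $\sum_ir_i^{[4]}$ changes by
$$(\varsigma^2-1)^2\sum_ir_i^4+2(\varsigma^2-1)\sum_i(r_i^4-3P_{ii}r_i^2)=O(1),$$
because the last sum has bounded mean and fluctuation $O(\sqrt n)$.

For Gaussian $r$, with $r_i^{[1]}=r_i$, we have $\mathbb Er_i^{[k]}r_j^{[l]}=1_{k=l}\,k!\,P_{ij}^k$. The expectation in (29) then evaluates to (3). Hence
$$\mathbb E\mathcal L1_{\mathcal A}=c_{1,p}\beta+c_{2,p}\beta^2+O(\mathcal R). \tag{30}$$
The entrywise powers of $P$ lie between $0$ and $I$ in the positive semidefinite order, and $\|\Omega\|_F^2\le h_*$. Thus $0\le c_{2,p}\le CL_0^2\mathcal E$.

### B.7 The exceptional event

It remains to show that $\|\mathcal L\|_2\le N^C$ for the actual fit.

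**A sufficient bound.** Suppose $\Xi\ge2$ bounds $1/t$, $|\log t|$, $|a|/t$, $\|B\|$ and $\|B^{-1}\|$, and that $\|\Xi\|_q\le N^C$ for a large fixed $q$.

Split $Z=Z_1+Z_2$, where $Z_1$ is the projection onto the range of $A$. This range has dimension at most $n$. Equation (23) reads
$$\mathcal L=n\log t+\tfrac12\log\det\Gamma+\frac m2\log\frac{|Z_2|^2+R_1}{|Z_2|^2+R_0},$$
where $R_0=\omega+|Z_1|^2$ and $R_1=\omega/t^2+|\Gamma^{-1/2}(Z_1-\sqrt{\omega/n}\,d)|^2$.

The first two terms are bounded by $Cn\Xi$. Also $R_1\le\Xi^CR_0$ and $|\log(R_1/R_0)|\le C\Xi$. If $p\le2n+20$, the last term is therefore bounded by $Cn\Xi$. Otherwise it is bounded by $m\Xi^CR_0/|Z_2|^2$, and $\|m/|Z_2|^2\|_4\le C$. In both cases $\|\mathcal L\|_2\le N^C$.

**Global fits.** Consider any point with $t\ge1/2$ whose objective is at most that of $(t,u,S)=(1,0,K)$. It satisfies
$$g\Big(n\xi-\sum_iw_i/\beta\Big)+\mathrm{KL}\le ng_1\xi, \tag{31}$$
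so $\mathrm{KL}\le3ng/\beta$. If $\log t\ge1$, then (31) forces $w_i\ge\beta\xi(1-e^{-\beta})\ge\beta^2/2$ for some $i$. By (8), $|Y_i|^2\le4\beta^{-5}$. Applying (17) with $U=\{i\}$ gives
$$t\le Cn\beta^{-5}(1+g_1)/\min_iQ_{\{i\}}. \tag{32}$$
This bound also holds when $\log t<1$, since $Q_{\{i\}}\le n$. The sublevel set is thus almost surely compact, so a global fit exists. These steps use only that $\beta$ is below a universal constant.

Each $Q_{\{i\}}$ has the law of $z_1^2$, so $\mathbb EQ_{\{i\}}^{-1/4}\le C$. By (32), $t^\beta$, $g$ and $\mathrm{KL}$ have $L^q$ norms at most $N^C$. Further:

- $|\log t|\le1+t^\beta/\beta$.
- $u^\top K^{-1}u\le2\,\mathrm{KL}$ and $S\preceq C(1+\mathrm{KL})K$.
- Stationarity in $S$ gives $S^{-1}\preceq K^{-1}+gI$.

Since $\|K\|\le n\kappa$ and $|x|^2\le n(1+n\kappa)$, these bounds supply $\Xi$. Together with (30), this proves (5), and (4) follows.

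**The earlier solution path.** Let $\beta\le b_0$, so that $n\beta\le1/4$. By Anonymous (2027, Appendix E.2), the path is the only stationary point with $v_i\le K_{ii}$ and $e_i^2\le2n(1+\beta v_i)$ for all $i$.

On $\mathcal A$, (10) gives $e_i^2\le2n$ at $\theta^*$. Hence $1+\gamma_i>0$ and $S\preceq K$, so the path equals $\theta^*$ on $\mathcal A$.

For every $y\ne0$, Appendices E.2.1 and E.3.1 of that paper give
$$|\log g|\le2\beta L,\quad|\log t^2|\le|\log g|+C,\quad u^\top K^{-1}u\le ng,\quad(K^{-1}+gI)^{-1}\preceq S\preceq K .$$
These bounds again supply $\Xi$, which completes the proof of Theorem 1. □

## C PROOF OF COROLLARY 1

The matrix $(P_{ij}^3)$ has diagonal entries at least $27/64$. Its absolute off-diagonal row sums are at most $\bar h^2\le1/16$, so it dominates $I/3$. Also $\sum_{i,j}P_{ij}^4\ge(3/4)^4n$, and
$$\mathcal Q\Big(WW^\top+\frac\nu nI\Big)\ge\Big(\frac1p-\frac1m\Big)\Big(\frac{p\nu}n\Big)^2=\frac{p\nu^2}{mn}.$$
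The other two sums in (3) are expected squared norms, by B.6.3. Therefore $c_{2,p}\ge c\min(1,\lambda_0^2)\,\mathcal E$, and (5) gives the relative error bound.

The function $(c_{1,p}\beta+c_{2,p}\beta^2)/\beta$ is increasing. If $\beta\le(1-2\bar\varrho)\beta_\rho$, the cost is thus at most $(1-2\bar\varrho)(1+\bar\varrho)\rho\Delta_{n,p}\le\rho\Delta_{n,p}$. If $\beta\ge(1+2\bar\varrho)\beta_\rho$, it is at least $(1+2\bar\varrho)(1-\bar\varrho)\rho\Delta_{n,p}>\rho\Delta_{n,p}$. □

## D PROOF OF PROPOSITION 1

### D.1 Proof sketch

Fitting one observation costs about $\frac12\log\kappa$ in KL divergence and saves about $1/\beta$ in loss. When $\beta\log\kappa>2$, the minimizer therefore keeps a variance close to that of the prior.

### D.2 Proof

Let $\beta=a_0/\log\kappa$. By (32) and $t\ge1/2$, we have $\mathbb E\log t=O(\log\log\kappa)$, and $g,g_1\to1$ in probability. Hadamard's inequality and (31) give
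$$\sum_i\Big[\tfrac12\{\log(\kappa/v_i)-1\}_+-\frac g{\beta\sqrt{1+\beta v_i}}\Big]\le ng_1 .$$
A summand with $v_i\le\beta^{-3}$ is at least $\{1/2-1/a_0-o_{\mathbb P}(1)\}\log\kappa$, which diverges. A summand with $v_i>\beta^{-3}$ is at least $\frac12\{\log(\kappa/v_i)-1\}_+-g$. Consequently $v_1\ge\sqrt\kappa$ with probability tending to one.

For this test target, $\Gamma=(1+v_1)/(1+h_1)\ge(1+v_1)/2$. By (23),
$$\mathbb E\mathcal L\ge\tfrac12\mathbb E\log\frac{1+v_1}2-\mathbb E\log t-\frac{n+1}2\mathbb E\log\Big(1+\frac{\zeta^2}n\Big)\longrightarrow\infty .$$
Since $G_1(\beta)=\Delta_{n,1}-\mathbb E\mathcal L$, the proposition follows. □
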